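\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\R{\mathbb{R}}
\def\e{\mathbf{e}}
\def\one{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{property}{Property}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\LARGE\bf Weight and Activation Dynamics with Non-Ideal First-Order Memristors: Rigidity and Tolerance of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network with positive, irreducible memristor interconnections, whose limiting memductances satisfy a dominance condition, is known to be almost convergent in the joint space of weights and activations. That theorem concerns ideal memristors, and its proof depends on their invariants of motion. This paper determines for which other devices it holds. Consider any scalar $C^1$ state law $\dot w=g(w,v)$ that is nondecreasing in the voltage, can move the state in both directions, and has no finite escape time. Allow both device polarities and all Lipschitz memductances that meet the original hypotheses. We prove that the convergence theorem holds for $g$ if and only if $g$ is ideal. For every other such law, including smooth threshold, hyperbolic-sine and leaky laws, some network has an exponentially stable limit cycle. We also prove that each fixed network in this class remains almost convergent under all nonvolatile perturbations of the ideal law with a sufficiently small Lipschitz constant. A two-neuron example shows that nonvolatility cannot be omitted.
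\end{abstract}

\section{Introduction}
\label{sect:intro}

A feedback neural network (NN) can serve as an associative memory only if its transients settle at equilibrium points (EPs). The classical convergence theorems \cite{CG83,Hop84} describe activations that evolve under frozen weights. Hirsch \cite{Hir89} drew attention to the harder setting in which both evolve together, the \emph{weight-activation dynamics}. Memristor synapses realize this setting physically, since their conductance responds to the signals that they transmit.

Di Marco, Forti, Pancioni, Innocenti and Tesi \cite{source} obtained a general convergence theorem for such memristor NNs (MNNs). If the interconnections are positive and irreducible, and the limiting memductances satisfy a dominance condition, then almost every solution tends to an EP. Their memristors are \emph{ideal} \cite{Chua71}: the state is the time integral of the voltage. This gives invariants of motion. The flux-charge method \cite{CF16} then produces a cooperative system on each invariant manifold, to which Hirsch's theorem \cite{Hir85} applies.

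Models of fabricated devices are usually not ideal. The switching rate may grow exponentially with the voltage \cite{SW09} or vanish below a threshold \cite{VTEAM}, and the existence of ideal devices has itself been questioned \cite{PD18}. For these models the reduction is unavailable. On the other hand, the activations still obey a linear equation with positive interconnections. It is therefore natural to ask whether ideality is only a convenience of the proof, or whether convergence depends on it.

The goal of this paper is to answer this question for first-order devices. We consider networks satisfying the hypotheses of \cite{source}, with Lipschitz memductances, and change the state law.

a) \emph{Rigidity} (Theorem~\ref{th:rigid}). Let the law be $C^1$, nondecreasing in the voltage, able to move the state in both directions, and without finite escape time. Allow either polarity. Then all these networks are almost convergent if and only if the law is ideal. Every departure from ideality, however small, gives an exponentially stable limit cycle in a suitable network, with suitably chosen memductances.

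b) \emph{Tolerance} (Theorem~\ref{th:tol}). Each fixed network remains almost convergent under every perturbation of the ideal law that vanishes at zero voltage and has a sufficiently small Lipschitz constant. The perturbation may differ from one device to another, and it need not preserve any invariant of motion.

c) \emph{Volatility} (Proposition~\ref{prop:leak}). In one fixed two-neuron network, arbitrarily slow forgetting makes almost every solution nonconvergent.

The proof of a) starts from a periodic voltage of nonzero mean that causes no net drift of the state. Such voltages do not exist for ideal devices. A memristor operated with one of them can invert a constant signal through positive connections alone. We use this effect to stabilize the very oscillation that powers it. The proof of b) shows that solutions of infinite length are uniformly unstable in the positive direction. Their separation is exponential in time, whereas the room available to them grows only linearly, and a covering argument gives measure zero.

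\subsection{Preliminaries}

\begin{definition}
A system of differential equations is \emph{almost convergent} if, for Lebesgue almost every initial condition, the solution tends to an EP as $t\to\infty$.
\end{definition}

A linear map is \emph{Hurwitz} if its eigenvalues have negative real parts. A limit cycle is \emph{exponentially stable} if its nontrivial Floquet multipliers lie in the open unit disc. Such a cycle persists under $C^1$-small changes of the vector field \cite{Hale}. Inequalities between vectors are componentwise, $|\cdot|$ is the maximum norm, and $\one=(1,\dots,1)^\top$.

\section{MNN Model}
\label{sect:model}

A first-order voltage-controlled memristor \cite{CK76} carries the current $G(w)v$, where $G$ is the memductance and the state obeys $\dot w=g(w,v)$. We call $g$ the \emph{state law}. Let $\mathfrak C_i$ be the set of neurons $j\ne i$ that feed neuron $i\in\{1,\dots,n\}$. The architecture of \cite{source}, with general state laws, is
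\begin{equation}\label{MNN}
\begin{split}
C_i\dot v_i&=-\bigl(d_i+G_{ii}(w_{ii})\bigr)v_i+\sum_{j\in\mathfrak C_i}G_{ij}(w_{ij})v_j,\\
\dot w_{ij}&=g_{ij}(w_{ij},v_j),\qquad j\in\mathfrak C_i\cup\{i\}.
\end{split}
\end{equation}
Here $C_i>0$, and $d_i\in\R$ is the sum of the passive and active linear conductances of the neuron.

\begin{definition}\label{def:adm}
The network is \emph{admissible} if:

i) each $G_{ij}:\R\to\R$ is Lipschitz, lies between two positive constants, and has limits $G_{ij}^\pm$ at $\pm\infty$;

ii) for every $i$,
\begin{equation}\label{dom}
d_i+\min\{G_{ii}^+,G_{ii}^-\}>\sum_{j\in\mathfrak C_i}\max\{G_{ij}^+,G_{ij}^-\};
\end{equation}

iii) the graph with edges $j\to i$, $j\in\mathfrak C_i$, is strongly connected.
\end{definition}

Theorem~1 of \cite{source} states that (\ref{MNN}) is almost convergent when $g_{ij}(w,v)=v$ for all $i,j$ and i)--iii) hold. There, ``Lipschitz'' in i) is weakened to ``continuous''.

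\begin{assumption}\label{assu:g}
The law $g$ belongs to $C^1(\R^2)$. For every $w$, the function $g(w,\cdot)$ is nondecreasing and takes both signs. For every continuous voltage $v:[0,\infty)\to\R$, the solutions of $\dot w=g(w,v(t))$ exist for all $t\ge0$.
\end{assumption}

Taking $\R$ as state space is a choice of coordinate on an open state interval. The law is \emph{ideal} if $g(w,v)=W(w)v$ for some function $W$. An MNN is \emph{built from $g$} if each $g_{ij}(w,v)$ is either $g(w,v)$ or $g(w,-v)$, according to the polarity of the device.

As in \cite{source}, constant memductances are allowed. The states of those devices do not act on the network. The activations and the remaining states obey a closed system, which we call the \emph{essential system}.

\section{Weight-activation dynamics with non-ideal memristors}
\label{sect:main}

We state the main results here and prove them in the following sections.

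\begin{theorem}\label{th:rigid}
Let $g$ satisfy Assumption~\ref{assu:g}. Every admissible MNN built from $g$ is almost convergent if and only if $g$ is ideal.

If $g$ is not ideal, there is an admissible MNN built from $g$, with smooth memductances, whose essential system has an exponentially stable limit cycle with nonconstant activations. In particular, a nonempty open set of initial conditions gives nonconvergent solutions.
\end{theorem}

\noindent\emph{Proof.} See Sect.~\ref{sect:rigid}. \qed

\begin{remark}
The oscillation needs no exact tuning, since the cycle survives $C^1$-small changes of the essential system. It also has thin tubular neighborhoods that remain trapping under small time-dependent disturbances. Hence an open set of nonconvergent solutions remains when the constant memductances are replaced by sufficiently close nonconstant ones.
\end{remark}

For the positive result we measure the state in units of flux and write
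\begin{equation}\label{pert}
\begin{split}
&g_{ij}(w,v)=v+r_{ij}(w,v),\qquad r_{ij}(w,0)=0,\\
&|r_{ij}(w,v)-r_{ij}(w',v')|\le\varepsilon\,(|w-w'|+|v-v'|).
\end{split}
\end{equation}
The condition $r_{ij}(w,0)=0$ expresses nonvolatility. Assumption~\ref{assu:g} is not required here.

\begin{property}\label{prope:bounded}
For each admissible network there are constants $K_0$ and $R\ge1$ such that, under (\ref{pert}) with $\varepsilon\le1/2$, every solution satisfies $|v(t)|\le K_0(1+|v(0)|)$ for $t\ge0$, and $|v(t)|\le R$ for all large $t$.
\end{property}

\begin{theorem}\label{th:tol}
For each admissible network there is $\varepsilon_0>0$ such that (\ref{MNN}) is almost convergent for all state laws satisfying (\ref{pert}) with $\varepsilon\le\varepsilon_0$. For almost every initial condition, $v(t)\to0$ and every $w_{ij}(t)$ has a finite limit.
\end{theorem}

\noindent\emph{Proofs.} See Sect.~\ref{sect:tol}. \qed

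\begin{remark}\label{rem:local}
If only initial voltages with $|v(0)|\le R_0$ are of interest, (\ref{pert}) is needed only for $|v|,|v'|\le K_0(1+R_0)$. Indeed, we may clamp the second argument of $r_{ij}$ to this range and apply Property~\ref{prope:bounded}.
\end{remark}

\begin{prop}\label{prop:leak}
There is an admissible network with two neurons such that, with the state law $g(w,v)=v-\varepsilon w$ and any $0<\varepsilon<1/2$, almost no solution converges to an EP.
\end{prop}

\noindent\emph{Proof.} See Sect.~\ref{sect:leak}. \qed

\section{Proof of the Rigidity Result}
\label{sect:rigid}

Suppose first that $g(w,v)=W(w)v$. By Assumption~\ref{assu:g}, $W>0$. Global existence for $v=\pm1$ shows that $w\mapsto\int_0^w ds/W(s)$ is a diffeomorphism of $\R$. With the sign dictated by the polarity, this coordinate is the flux. It preserves continuity of the memductances and at most exchanges their two limits. Thus \cite[Th.~1]{source} gives almost convergence.

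From now on $g$ is not ideal. Fix $w_0$ such that
\[
h(v)=g(w_0,v)
\]
is not of the form $cv$. The function $h$ is $C^1$, is nondecreasing, and takes both signs. Its zero set is a compact interval $[\sigma_-,\sigma_+]$. We work with the law $\dot x=h(v)$ and return to $g$ at the end.

The construction has four steps: 1) find periodic voltages with nonzero mean and no drift (Sect.~\ref{sect:wave}); 2) operate a memristor stably at such a voltage (Sect.~\ref{sect:cell}); 3) combine these cells, with gains of arbitrary sign, into a stable amplitude equation (Sect.~\ref{sect:amp}); 4) realize that equation by an admissible MNN (Sect.~\ref{sect:real}).

\subsection{Operating Waveforms}
\label{sect:wave}

Set $N=1$ if $h$ is not odd and $N=2$ if $h$ is odd. For a $2\pi$-periodic function $U$, let $\av U$ be its mean and $U_k=\av{Ue^{-ikt}}$. Let $E$ be the space of real trigonometric polynomials of degree at most $N$, and let $\Pi$ be the Fourier projection onto $E$.

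Define convolution by $(U*V)_k=U_kV_k$. Its unit $\e\in E$ has $\e_k=1$ for $|k|\le N$, and $\dot U=\dot\e*U$. The set of \emph{operating waveforms} is
\[
\mathcal O=\{V\in E:\ \av{h(V)}=0,\ \av{h'(V)}>0,\ V_k\ne0\text{ for }0\le k\le N\}.
\]
It is a $C^1$ hypersurface, and its elements are invertible for $*$. Monotonicity of $h$ gives
\begin{equation}\label{sign}
\operatorname{sgn}\av{h(V+c)}=\operatorname{sgn}c\qquad(V\in\mathcal O,\ c\in\R).
\end{equation}
Also, if $\av{h(V)}=\av{h'(V)}=0$, then $h(V)\equiv0$.

\begin{lemma}\label{lem:wave}
There is an even $V\in\mathcal O$, strictly decreasing on $[0,\pi]$, such that $h(V)\not\equiv0$ and $V(0)+V(\pi)\ne0$.
\end{lemma}

\begin{proof}
We use the injectivity of the Abel transform: a continuous even function $f$ vanishes if $\av{f(\rho\cos t)}=0$ for all $\rho>0$. Indeed, this mean equals $\frac2\pi\int_0^\rho f(s)(\rho^2-s^2)^{-1/2}ds$. Multiplying by $\rho(r^2-\rho^2)^{-1/2}$ and integrating over $0<\rho<r$ gives $\int_0^r f$.

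Suppose that $h$ is not odd. There is $\rho>(\sigma_+-\sigma_-)/2$ with $\av{h(\rho\cos t)}\ne0$. If $\sigma_++\sigma_-\ne0$, any $\rho$ slightly larger than $(\sigma_+-\sigma_-)/2$ works, because $h(\rho\cos t)$ is then of one sign and not identically zero. If $\sigma_++\sigma_-=0$, apply the preceding fact to $h(s)+h(-s)$; the resulting $\rho$ must exceed $\sigma_+$. Choose $b$ with $\av{h(b+\rho\cos t)}=0$. Then $b\ne0$. The range of $V=b+\rho\cos t$ is longer than $[\sigma_-,\sigma_+]$, so $h(V)\not\equiv0$, and $V$ has the required properties.

Suppose that $h$ is odd, and put $a(\rho)=\av{h(\rho\cos t)\cos t}$. Integration by parts gives
\[
a'(\rho)-a(\rho)/\rho=\av{h'(\rho\cos t)\cos2t}.
\]
If this vanished for all $\rho>0$, then $a(\rho)=c\rho/2$. The Abel fact, applied to $s(h(s)-cs)$, would give $h(s)=cs$. Hence we can fix $\rho$ for which it is nonzero. Then $h(\rho)>0$, and
\[
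\kappa=\frac{\av{h'(\rho\cos t)\cos2t}}{\av{h'(\rho\cos t)}}\quad\text{satisfies}\quad0<|\kappa|<1.
\]
For small real $\zeta$, the implicit function theorem gives a waveform
\begin{equation}\label{two}
V=b(\zeta)+\rho\cos t+\zeta\cos2t,\qquad b(\zeta)=-\kappa\zeta+o(\zeta),
\end{equation}
with $\av{h(V)}=0$. For small $\zeta\ne0$ it belongs to $\mathcal O$ and is strictly decreasing on $[0,\pi]$. Moreover, $V(0)+V(\pi)=2(b(\zeta)+\zeta)\ne0$.
\end{proof}

We next identify the changes of a waveform that cannot be detected through drift. Put
\[
\ell_V(M)=\av{h'(V)\,(V*M)},\qquad
\mathcal K=\bigcap_{V\in\mathcal O}\ker\ell_V\subset E.
\]
Note that $\dot\e\in\mathcal K$. For $M\in\mathcal K$, the linear vector field $V\mapsto V*M$ is tangent to $\mathcal O$. Its trajectory through $V\in\mathcal O$ is given by
\[
V^s_k=e^{sM_k}V_k .
\]
By Peano's theorem on $\mathcal O$ and uniqueness in $E$, the set of $s$ with $V^s\in\mathcal O$ is open. Let $S$ be its component containing $0$. At a finite endpoint of $S$, the only defining condition of $\mathcal O$ that can fail is $\av{h'(V^s)}>0$. Therefore
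\begin{equation}\label{exit}
\|h(V^s)\|_\infty\to0\quad\text{as $s$ tends to a finite endpoint of $S$.}
\end{equation}

\begin{lemma}\label{lem:kernel}
The map $M\mapsto M_1$ is injective on $\mathcal K$. Either $\mathcal K=\R\dot\e$, or $\mathcal K=\R\dot\e\oplus\R M$ with $M$ even and $M_1=1$. In the second case, $\inf_{s\in S}\|h(V^s)\|_\infty=0$ for every $V\in\mathcal O$.
\end{lemma}

\begin{proof}
When $N=2$, every $V\in\mathcal O$ satisfies $|V_0|\le2|V_k|$ for $k=1,2$. To see this, remove the mean and the $k$-th harmonic from $V$. What remains is a sinusoid $U$, and $\av{h(U)}=0$ because $h$ is odd. If $V_0>2|V_k|$, then $V-c\ge U$ for some $c>0$, contrary to (\ref{sign}). The other sign is symmetric. Letting $s\to\pm\infty$ in these bounds, we obtain, for any $M\in\mathcal K$,
\begin{equation}\label{equal}
N=2\text{ and }S=\R\quad\Longrightarrow\quad\operatorname{Re}M_1=\operatorname{Re}M_2=M_0.
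\end{equation}

Let $M\in\mathcal K$ have $M_1=0$. If $N=1$, then $0=\ell_V(M)=M_0V_0\av{h'(V)}$, so $M=0$. If $N=2$, start from (\ref{two}) with small $\zeta\ne0$. Then $V^s(0)-V^s(\pi)=2\rho$, so $\|h(V^s)\|_\infty\ge h(\rho)>0$. By (\ref{exit}) and (\ref{equal}), $S=\R$ and $M_0=\operatorname{Re}M_2=0$. If $\operatorname{Im}M_2\ne0$, the trajectory reaches $b(\zeta)+\rho\cos t-\zeta\cos2t$. Then (\ref{sign}) gives $b(\zeta)=b(-\zeta)$, which is false. This proves injectivity.

Since $\dot\e_1=i$, either $\mathcal K=\R\dot\e$ or there is a unique $M\in\mathcal K$ with $M_1=1$. The reflection $t\mapsto-t$ preserves $\mathcal O$ and $\mathcal K$, so this $M$ is even.

For the last assertion, by (\ref{exit}) we may assume $S=\R$. Let $s\to-\infty$. If $N=2$, then $V^s\to0$ by (\ref{equal}). If $N=1$, the range of $V^s$ has length tending to zero and meets $[\sigma_-,\sigma_+]$. In both cases $h(V^s)\to0$ uniformly.
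\end{proof}

\subsection{A Memristive Cell}
\label{sect:cell}

A \emph{cell} is a triple $(V,X,G)$, where $V\in\mathcal O$, $X$ is a primitive of $h(V)$, and $G:\R\to(0,1)$ is smooth with
\[
\av{G'(X)V}<0.
\]
The primitive $X$ is periodic. The \emph{nominal input} of the cell is $u^*=V-\av{G(X)V}$. Given an input $u\in E$, consider
\begin{equation}\label{cell}
\dot x=h(u+\beta),\qquad\dot\beta=\varepsilon\bigl(-\beta+G(x)(u+\beta)\bigr).
\end{equation}
In this section $\varepsilon$ is a filter rate, unrelated to (\ref{pert}).

\begin{lemma}\label{lem:cell}
For $(u,\varepsilon)$ near $(u^*,0)$, there is a unique solution $(x,\beta)$ of (\ref{cell}) near $(X,\av{G(X)V})$ such that, with means taken over $[0,2\pi]$,
\begin{equation}\label{H}
H_1:=\av{h(u+\beta)}=0,\qquad H_2:=\av{G(x)(u+\beta)-\beta}=0.
\end{equation}
It is $2\pi$-periodic and $C^1$ in $(u,\varepsilon)$. For $\varepsilon>0$ its Floquet multipliers lie in the open unit disc.
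\end{lemma}

\begin{proof}
Regard $H=(H_1,H_2)$ as a $C^1$ function of $(x(0),\beta(0),u,\varepsilon)$. At the nominal point with $\varepsilon=0$, we have $H=0$, and the Jacobian in the initial data is
\[
\partial H=\begin{pmatrix}0&\av{h'(V)}\\ \av{G'(X)V}&*\end{pmatrix}.
\]
Its determinant is positive, so the implicit function theorem applies. The period map adds $2\pi(H_1,\varepsilon H_2)$ to the initial data, which proves periodicity.

For small $\varepsilon>0$, the derivative $\Phi$ of the period map satisfies
\[
\det(\Phi-\mathrm{Id})=4\pi^2\varepsilon\det\partial H>0,\qquad
\det\Phi=e^{2\pi\varepsilon\av{G(x)-1}}\in(0,1),
\]
and its trace is close to $2$. Its characteristic polynomial is thus positive at $\pm1$ and has constant term in $(0,1)$. Both roots lie in the open unit disc.
\end{proof}

Define the \emph{response} of the cell by
\[
\mathcal N^\varepsilon(u)=\Pi\bigl[G(x)(u+\beta)\bigr].
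\]
It is $C^1$ in $(u,\varepsilon)$ and, by uniqueness, commutes with small time shifts. For $\varepsilon>0$,
\begin{equation}\label{filter}
\beta_k=\frac{\varepsilon}{\varepsilon+ik}\,\mathcal N^\varepsilon(u)_k\qquad(|k|\le N).
\end{equation}
For $\varepsilon=0$, $\beta$ is the constant $\beta(u)$ determined by $\av{h(u+\beta)}=0$, and $\av{\mathcal N^0(u)}=\beta(u)$. In particular,
\begin{equation}\label{invert}
\frac{d}{dc}\av{\mathcal N^0(u^*+c)}\Big|_{c=0}=-1.
\end{equation}
Thus the cell inverts constant perturbations, although its memductance is positive.

\subsection{A Stable Amplitude Equation}
\label{sect:amp}

\begin{prop}\label{prop:amp}
There are finitely many cells, with nominal inputs $u^j$ and responses $\mathcal N_j^\varepsilon$, and gains $P^j\in E$, such that the map
\[
\mathcal F^\varepsilon(y)=-y+\sum_jP^j*\mathcal N_j^\varepsilon(u^j*y)
\]
has the following properties: $\mathcal F^0(\e)=0$, $D\mathcal F^0(\e)\dot\e=0$, and $D\mathcal F^0(\e)$ induces a Hurwitz map on $E/\R\dot\e$.
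\end{prop}

\begin{proof}
To each cell associate $I\in E$ and a linear map $J:E\to E$ by
\[
I=\mathcal N^0(u^*),\qquad JU=D\mathcal N^0(u^*)(u^* *U)-I*U.
\]
Commutation with time shifts gives $J\dot\e=0$. Let $\mathcal L$ be the linear span of the pairs $(P*I,P*J)$, over all cells and all $P\in E$. It is finite-dimensional, hence closed, and it is invariant under convolution.

If $\sum_j(P^j*I^j,P^j*J^j)=(\e,J)$, then $\mathcal F^0(\e)=0$ and $D\mathcal F^0(\e)=J$. It therefore suffices to find $(\e,J)\in\mathcal L$ with $J$ Hurwitz on the quotient.

\emph{Step 1: directions detected by drift.} Fix $V\in\mathcal O$, and normalize $X$ by $\av{XV}=0$. For small $\lambda>0$, choose $G(x)=\lambda-\lambda^2V_0x$ near the range of $X$. This is a cell, with $u^*=V-\lambda V_0$.

For $u$ near $V$, put $\tilde V=u+\beta(u)$, and let $\tilde X$ be the primitive of $h(\tilde V)$ with $\av{\tilde X\tilde V}=0$. These are $C^1$ functions of $u$ and do not depend on $\lambda$. Since $x-\tilde X$ is constant, (\ref{H}) gives, near $u^*$,
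\[
\mathcal N^0(u)=\frac{\beta(u)}{\tilde V_0}\,\tilde V-\lambda^2V_0\,\Pi(\tilde X\tilde V).
\]
We have $\beta(V)=0$ and $D\beta(V)U=-\av{h'(V)U}/\av{h'(V)}$. Consequently, as $\lambda\to0$,
\[
I=\lambda V+O(\lambda^2),\qquad
JU\longrightarrow-\frac{\ell_V(U)}{V_0\av{h'(V)}}\,V.
\]
For small $\lambda$, $I$ is invertible, so $\mathcal L$ contains some pair $(\e,J)$. Passing to the limit and using the invertibility of $V$, we see that $\mathcal L$ also contains $(0,\,U\mapsto\ell_V(U)P)$ for every $P\in E$.

The functionals $\ell_V$ span the annihilator of $\mathcal K$. Hence, \emph{in any pair $(\e,J)\in\mathcal L$, we may redefine $J$ arbitrarily on a complement of $\mathcal K$}. If $\mathcal K=\R\dot\e$, the proof is complete.

\emph{Step 2: a cell that detects the remaining direction.} Otherwise, take $M$ from Lemma~\ref{lem:kernel} and $V$ from Lemma~\ref{lem:wave}. For $s\in S$, the waveform $V^s$ is even, and
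\[
X^s(t)=\int_0^th(V^s(t'))\,dt'
\]
is odd and periodic. On $[0,\pi]$, the function $X=X^0$ is concave, vanishes at both ends, and is not identically zero. Its only zeros modulo $2\pi$ are therefore $0$ and $\pi$, with $\dot X(0)>0>\dot X(\pi)$.

Choose a smooth odd $f$ such that $f'\ge0$ has integral one and compact support in a small punctured neighborhood of $0$. Then
\[
\av{f(X)V\dot V}=-\tfrac12\av{f'(X)\dot XV^2}.
\]
As the neighborhood shrinks, the right side tends to $-(V(0)^2-V(\pi)^2)/(4\pi)\ne0$. Fix $f$ for which it is nonzero. Since $\dot V\in E$ has mean zero, $(f(X)V)_k\ne0$ for some $1\le k\le N$. Fix this $k$ and write
\[
Y_f(s)=\frac{(f(X^s)V^s)_k}{V^s_k}.
\]
We have $Y_f(0)\ne0$. By Lemma~\ref{lem:kernel}, $Y_f$ vanishes somewhere on $S$, because $f$ vanishes near zero. Thus $Y_f'(s_1)\ne0$ for some $s_1\in S$.

Put $b=V_0^{s_1}$. For a suitable small $\mu$, the odd function $\Gamma(x)=x+\mu f(x)$ satisfies
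\[
Y_\Gamma'(s_1)\ne0,\qquad b\,\av{\Gamma'(X^{s_1})V^{s_1}}>0.
\]
For small $\lambda>0$, choose $G=\frac12-\lambda b\Gamma$ near the range of $X^{s_1}$. Then $(V^{s_1},X^{s_1},G)$ is a cell.

By parity, $\av{\Gamma(X^s)V^s}=0$. For $s$ near $s_1$, the input $u(s)=V^s-V_0^s/2$ therefore has the solution $(x,\beta)=(X^s,V_0^s/2)$ at $\varepsilon=0$. Hence
\[
\mathcal N^0(u(s))=\tfrac12V^s-\lambda b\,\Pi\bigl(\Gamma(X^s)V^s\bigr).
\]
Since $u'(s)=u(s)*M$, differentiation at $s_1$ gives
\[
I=\tfrac12V^{s_1}+O(\lambda),\qquad JM=\lambda B,\qquad
B_k=-b\,V_k^{s_1}Y_\Gamma'(s_1)\ne0,
\]
where $B\in E$ does not depend on $\lambda$.

\emph{Step 3: stabilization.} The image of $\mathcal L$ under $(I,J)\mapsto(I,JM)$ is a subspace of $E\times E$ invariant under convolution. Letting $\lambda\to0$ shows that it contains $(V^{s_1},0)$, and hence $E\times\{0\}$. It then contains $(0,B)$, and hence $(0,U)$ for $U=-2\cos kt$. So there is $(\e,J)\in\mathcal L$ with $JM=U$.

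If $U\in\mathcal K$, the injectivity in Lemma~\ref{lem:kernel} forces $k=1$ and $U=-M$. We then set $J=-\mathrm{Id}$ on a complement of $\mathcal K$.

If $U\notin\mathcal K$, choose a basis of a complement that includes $U$. Set $JU=-M-U$, and let $J$ negate the other basis vectors. On the span of $M$ and $U$, the trace of $J$ is $-1$ and its determinant is $1$. In both cases $J$ is Hurwitz on $E/\R\dot\e$.
\end{proof}

\subsection{Realization by an Admissible MNN}
\label{sect:real}

We now choose the parameters $\varepsilon,p,\delta,L,\mu,\Lambda,\nu$, in this order. Each is fixed before the next is chosen.

\emph{Step 1: removal of the phase.} On the slice $\{y\in E:\operatorname{Im}y_1=0,\ \operatorname{Re}y_1>0\}$, consider the tangent vector field
\begin{equation}\label{slice}
\mathcal F^\varepsilon(y)-\frac{\operatorname{Im}\mathcal F^\varepsilon(y)_1}{y_1}\,\dot\e*y.
\end{equation}
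For $\varepsilon=0$ it vanishes at $\e$, and its Jacobian there is conjugate to the quotient map in Proposition~\ref{prop:amp}. For small $\varepsilon>0$ it therefore has a zero $y^\varepsilon$ near $\e$ with a Hurwitz Jacobian. By (\ref{invert}) and continuity, we may also assume
\[
\gamma_j:=\frac{d}{dc}\av{\mathcal N_j^\varepsilon(u^j*y^\varepsilon+c)}\Big|_{c=0}<0
\quad\text{for every }j.
\]
Put $\tilde P^j_k=P^j_k(\varepsilon+ik)/(2\varepsilon)$. Choose $p$ larger than all the numbers $2|\tilde P^j_k|$ and $2|u^j_k|$.

\emph{Step 2: a self-sustained oscillation.} Use two copies of each cell, with opposite polarities. Introduce real variables $z_0,m_0,\dots,m_N$ and complex variables $z_1,\dots,z_N$. With $z_{-k}=\bar z_k$ and $m=\sum_{k=0}^Nm_k$, consider
\begin{equation}\label{inter}
\begin{split}
\dot z_k&=ikz_k+\delta\Bigl(-z_k+\sum_j\tilde P^j_k(\beta_j^+-\beta_j^-)\Bigr),\\
\dot m_k&=\delta\Bigl(-m_k+p\sum_j(\beta_j^++\beta_j^-)\Bigr),\\
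\dot x_j^\pm&=h(\pm v_j^\pm),\qquad
\dot\beta_j^\pm=\varepsilon\bigl(-\beta_j^\pm+G_j(x_j^\pm)v_j^\pm\bigr),
\end{split}
\end{equation}
where
\begin{equation}\label{alg}
v_j^\pm=\pm\sum_{|k|\le N}u^j_kz_k+pm+\beta_j^\pm.
\end{equation}

Take $\theta=\arg z_1$ as the independent variable, and put $y_k=z_ke^{-ik\theta}$. Then $\dot\theta=1+O(\delta)$, and $y$ lies in the slice. The variables $y,m_0,\dots,m_N$ have velocities of order $\delta$. At $\delta=0$, the pair $(x_j^\pm,\pm\beta_j^\pm)$ obeys (\ref{cell}) with the input $u^j*y\pm pm$.

Average the slow velocities, divided by $\delta$, along the periodic solutions of Lemma~\ref{lem:cell}. By (\ref{filter}), the averaged field for $y$ is (\ref{slice}), with each $\mathcal N_j^\varepsilon(u^j*y)$ replaced by
\[
\tfrac12\bigl[\mathcal N_j^\varepsilon(u^j*y+pm)+\mathcal N_j^\varepsilon(u^j*y-pm)\bigr].
\]
The averaged field for $m_k$ is
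\[
-m_k+p\sum_j\av{\mathcal N_j^\varepsilon(u^j*y+pm)-\mathcal N_j^\varepsilon(u^j*y-pm)}.
\]
The first field is even in $(m_0,\dots,m_N)$ and the second is odd. Thus $(y^\varepsilon,0)$ is an EP with a block diagonal Jacobian. The first block is Hurwitz by Step~1. The second has the eigenvalues
\[
-1\qquad\text{and}\qquad-1+2(N+1)p^2\sum_j\gamma_j<0.
\]
Apply Lemma~\ref{lem:avg} in Appendix~A to the map from $\theta=0$ to $\theta=2\pi$. For small $\delta>0$, system (\ref{inter})--(\ref{alg}) has an exponentially stable limit cycle on which $z_1$ rotates.

\emph{Step 3: positive interconnections.} For each $1\le k\le N$, introduce a ring of $L\ge3$ neurons $\xi_{kl}$, $l\in\mathbb Z/L\mathbb Z$. With $\alpha_l=2\pi l/L$, let
\begin{equation}\label{ring}
\begin{split}
\dot\xi_{kl}={}&\frac{k}{\sin(2\pi/L)}(\xi_{k,l-1}-\xi_{kl})-\delta\xi_{kl}\\
&+\delta\sum_{j,\pm}\bigl(p\pm2\operatorname{Re}(\tilde P_k^je^{-i\alpha_l})\bigr)\beta_j^\pm.
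\end{split}
\end{equation}
Set $m_k=L^{-1}\sum_l\xi_{kl}$ and $z_k=L^{-1}\sum_l\xi_{kl}e^{i\alpha_l}$. These variables satisfy (\ref{inter}), except that the term $ikz_k$ becomes $(ik-k\tan(\pi/L))z_k$. The remaining discrete Fourier modes of the ring, other than $\bar z_k$, receive no input and decay exponentially. They do not enter any other equation. The stable cycle therefore persists for large $L$.

For $k=0$, use the two neurons $\xi_{0l}=m_0+(-1)^lz_0$, $l=0,1$. They satisfy
\[
\dot\xi_{0l}=-\delta\xi_{0l}+\delta\sum_{j,\pm}\bigl(p\pm(-1)^l\tilde P_0^j\bigr)\beta_j^\pm.
\]
The right side of (\ref{alg}) now reads
\[
\begin{split}
\omega_j^\pm={}&\beta_j^\pm+\frac12\sum_{l=0}^1\bigl(p\pm(-1)^lu_0^j\bigr)\xi_{0l}\\
&+\frac1L\sum_{k=1}^N\sum_l\bigl(p\pm2\operatorname{Re}(u_k^je^{i\alpha_l})\bigr)\xi_{kl}.
\end{split}
\]
By the choice of $p$, all the interconnection coefficients in these formulas are positive.

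Replace the constraint (\ref{alg}) by the neuron equation
\[
\mu\dot v_j^\pm=-v_j^\pm+\omega_j^\pm.
\]
In the variables $\eta=v-\omega$, the system has the form covered by Lemma~\ref{lem:fast} in Appendix~A. The stable cycle persists for small $\mu>0$.

The neurons are now the $\xi_{kl}$, the $v_j^\pm$ and the $\beta_j^\pm$. Each $\xi_{kl}$ feeds each $v_j^\pm$, which feeds $\beta_j^\pm$, which feeds every $\xi_{kl}$. The graph is thus strongly connected. Only the connections $v_j^\pm\to\beta_j^\pm$ have nonconstant memductances. Each constant self-term is written as $-(d_i+G_{ii})$ with $G_{ii}\equiv1$.

\emph{Step 4: the dominance condition.} Use $v_j^\pm$, $\Lambda\xi_{kl}$ and $\Lambda^2\beta_j^\pm$ as physical voltages. This leaves the voltages across the devices $x_j^\pm$ unchanged. The coefficients from $\beta$ to $\xi$, from $\xi$ to $v$, and from $\beta$ to $v$ become $O(1/\Lambda)$. For large $\Lambda$, (\ref{dom}) holds at every $v$-neuron, and also at every $\xi$-neuron because of the margin $\delta$.

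At a $\beta$-neuron, the self-conductance is $\varepsilon$ and the incoming memductance is $\varepsilon\Lambda^2G_j$. Modify $G_j$ smoothly, away from the compact range visited by the cycle, so that it stays positive and equals a constant smaller than $\Lambda^{-2}$ near $\pm\infty$. The network is now admissible.

\emph{Step 5: the original state law.} Put $w=w_0+\nu x$, so that $G_j(x)$ becomes $G_j((w-w_0)/\nu)$, and multiply all capacitances by $\nu>0$. Give every device the law $g$, with the polarities already specified for $x_j^\pm$. After the physical time is divided by $\nu$, the only change in the essential system is that
\[
\dot x_j^\pm=g(w_0+\nu x_j^\pm,\pm v_j^\pm)
\]
replaces $\dot x_j^\pm=h(\pm v_j^\pm)$. This change tends to zero in $C^1$ on compact sets as $\nu\to0$. The exponentially stable cycle persists for small $\nu$, and its activations are nonconstant because $z_1$ rotates.

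The states of the other devices exist for all $t\ge0$ by Assumption~\ref{assu:g}, and their initial values are arbitrary. This completes the proof of Theorem~\ref{th:rigid}. \qed

\section{Proof of the Tolerance Result}
\label{sect:tol}

The notation in this section is independent of Sect.~\ref{sect:rigid}. Fix an admissible network and assume (\ref{pert}) with $\varepsilon\le1/2$. Write
\[
\dot v=A(w)v,\qquad A_{ij}(w)=a_{ij}(w_{ij}),
\]
where $a_{ij}=G_{ij}/C_i$ for $j\in\mathfrak C_i$, $a_{ii}=-(d_i+G_{ii})/C_i$, and the other entries are zero. Positive constants $c,K$ depend only on the network and may change from line to line.

Since $|\dot v|\le K|v|$ and $|\dot w_{ij}|\le2|v_j|$, solutions exist for all real times. Moreover, $\dot w_{ij}$ has the sign of $v_j$, and $|\dot w_{ij}|\ge|v_j|/2$.

The proof has three parts: bounding the activations, proving uniform expansion along solutions of infinite length, and showing that such solutions have measure zero.

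\subsection{Proof of Property~\ref{prope:bounded}}

By (\ref{dom}), there are $L,\mu>0$ such that $A(w)\one\le-\mu\one$ whenever all $|w_{ij}|\ge L$. Let $A^\infty(w)$ be obtained from $A(w)$ by replacing each $w_{ij}\in(-L,L)$ with $L$. It has nonnegative off-diagonal entries and row sums at most $-\mu$. Variation of constants gives
\[
|v(t+1)|\le e^{-\mu}|v(t)|+K\sum_{i,j}\int_t^{t+1}\chi_{\{|w_{ij}(s)|<L\}}\,|v_j(s)|\,ds,
\]
where $\chi$ is an indicator function and the sum runs over the devices.

On $[t,t+1]$ we have $|\dot v|\le K|v(t)|$. Divide this interval into $p$ equal parts. A part on which $v_j$ has a zero contributes at most $K|v(t)|/p^2$ to the integral. On any other part $w_{ij}$ is monotone with speed at least $|v_j|/2$, so the contribution is at most $4L$. Hence
\[
|v(t+1)|\le(e^{-\mu}+K/p)|v(t)|+Kp.
\]
Fix $p$ so that the coefficient of $|v(t)|$ is less than one, and iterate. \qed

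\subsection{Uniform Expansion}

Let $\mathcal A$ be the set of matrices each of whose entries lies in the closed convex hull of the range of the corresponding entry of $A$. After adding a fixed multiple of the identity, all these matrices dominate one nonnegative irreducible matrix. Therefore, for any continuous path in $\mathcal A$, all entries of the transition matrix over unit time lie in a fixed interval $[c,K]$.

For a positive matrix $\Phi$, put $m(\Phi)=\min_i(\Phi\one)_i$. Then $m(\Phi\Phi')\ge m(\Phi)m(\Phi')$. We need the following form of Birkhoff's contraction principle \cite{Bir57}. There is $\gamma>0$ such that, if $\Phi$ is a transition matrix over an integer time $T\ge1$ and $\Phi v$ has components of both signs, then
\begin{equation}\label{sep}
|\Phi v|\le Ke^{-\gamma T}m(\Phi)|v|.
\end{equation}
To verify it, let $v(t)$ and $y(t)$ solve the linear equation with initial values $v$ and $\one$. At integer times, the components of $y$ are uniformly comparable. Each ratio $v_i/y_i$ at time $t+1$ is thus a convex combination of the ratios at time $t$, with weights bounded below. The difference between the largest and smallest ratio decreases geometrically. At time $T$ the ratios have both signs, so this difference bounds their absolute values. This gives (\ref{sep}).

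Call a solution \emph{long} if $\int_0^\infty|v|\,dt=\infty$. Any other solution has finite length and converges to an EP with $v=0$.

Along a long solution, $v(t)$ always has components of both signs. Indeed, suppose that $v(t_0)\ge0$ is nonzero. From time $t_0+1$ on, its components are positive and uniformly comparable. All $w_{ij}$ then tend to $+\infty$, and (\ref{dom}) forces exponential decay of $v$, a contradiction. The case $v(t_0)\le0$ is symmetric.

Let $\mathcal B$ be the set of initial states of long solutions satisfying $|v(t)|\le R$ for all $t\ge0$. It is a forward invariant Borel set. Every long solution lies in $\mathcal B$ at some integer time, and the flow maps are locally bi-Lipschitz. It therefore suffices to prove that $\mathcal B$ has measure zero.

\begin{lemma}\label{lem:expand}
There is an integer $\tau\ge1$, depending only on the network, with the following property. Along every solution starting in $\mathcal B$, all entries of the transition matrix of $A(w(t))$ over $[0,\tau]$ are at least $5$.
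\end{lemma}

\begin{proof}
Fix $T$ so that $Ke^{-\gamma T}\le1/8$ in (\ref{sep}). Put $s_l=|v(lT)|$, and let $m_l$ be the value of $m$ for the transition matrix over $[lT,(l+1)T]$. Then
\begin{equation}\label{ml}
8s_{l+1}\le m_ls_l.
\end{equation}

There is $\eta_0>0$, depending only on the network, such that $s_l\le\eta_0$ implies $m_l\ge2$. Suppose instead that $s_l\le\eta_0$ and $m_l<2$. As long as the numbers $m_l,m_{l+1},\dots$ stay below $4$, (\ref{ml}) shows that the voltage is at least halved on each successive interval. The total displacement of $w$ from time $lT$, including the next interval, is then at most $K\eta_0$. Since $A$ is Lipschitz, the next value of $m$ differs from $m_l$ by at most $K\eta_0$. For small $\eta_0$ it is again below $4$. By induction the voltage decays exponentially, contradicting the fact that the solution is long.

Because $|\dot v|\le K|v|$, we can choose $0<\eta\le R$ such that $s_{l+1}\le\eta$ implies $s_l\le\eta_0$. Set $\psi_l=\max\{s_l,\eta\}$. Then
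\[
m_l\ge2\psi_{l+1}/\psi_l.
\]
This follows from (\ref{ml}) if $s_{l+1}>\eta$, and from $m_l\ge2$ otherwise. Multiplying these inequalities shows that $m\ge2^l\eta/R$ over an interval of length $lT$.

Apply this from time $1$, and use the lower bound $c$ for the entries over $[0,1]$. All entries over $[0,1+lT]$ are at least $c2^l\eta/R$. It remains to take $l$ large.
\end{proof}

\subsection{Proof of Theorem~\ref{th:tol}}

We use the invariants of the ideal network as coordinates, although they are no longer conserved. Let $q_{ij}$ be a primitive of $a_{ij}$, and set
\[
\varphi_i=w_{ii},\qquad
Q_i=v_i-\sum_{j\in\mathfrak C_i\cup\{i\}}q_{ij}(w_{ij}),\qquad
Q_{ij}=w_{ij}-w_{jj}\quad(j\in\mathfrak C_i).
\]
The map $(v,w)\mapsto(\varphi,Q)$ is a bi-Lipschitz change of coordinates, and
\[
\dot\varphi_i=v_i+r_{ii},\qquad
\dot Q_i=-\sum_ja_{ij}(w_{ij})r_{ij},\qquad
\dot Q_{ij}=r_{ij}-r_{jj}.
\]

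Consider two solutions, at least one of which starts in $\mathcal B$, and denote their difference by $\Delta$. Along that solution $|r_{ij}|\le\varepsilon R$. Hence
\begin{equation}\label{diff}
\begin{split}
&|\Delta\dot\varphi-\bar A(t)\Delta\varphi|\le K(|\Delta Q|+\varepsilon|\Delta\varphi|),\\
&|\Delta\dot Q|\le K\varepsilon(|\Delta\varphi|+|\Delta Q|).
\end{split}
\end{equation}
Here $\bar A(t)\in\mathcal A$ is the mean of $A$ over the segment joining the two state vectors $w$. It differs from the value of $A$ at either endpoint by at most $K(|\Delta\varphi|+|\Delta Q|)$.

Let $\bar\Phi$ be the transition matrix of $\bar A$ over $[0,\tau]$. Gronwall's inequality gives
\begin{equation}\label{one}
|\Delta\varphi(\tau)-\bar\Phi\Delta\varphi(0)|
\le K\bigl(|\Delta Q(0)|+\varepsilon|\Delta\varphi(0)|\bigr).
\end{equation}
The entries of $\bar\Phi$ are always bounded below by a positive constant. By Lemma~\ref{lem:expand}, there is $\delta>0$ such that they are at least $4$ if $|\Delta\varphi(0)|,|\Delta Q(0)|\le\delta$.

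Fix a small $\kappa\in(0,1/2)$, and let $\varepsilon$ be small. Suppose that
\begin{equation}\label{cone}
\Delta\varphi(0)\ge0,\qquad|\Delta Q(0)|\le2\kappa|\Delta\varphi(0)|.
\end{equation}
Then (\ref{one}) gives $\Delta\varphi(\tau)\ge0$. If also $|\Delta\varphi(0)|\le\delta$, it gives $\Delta\varphi(\tau)\ge2|\Delta\varphi(0)|\one$. Consequently, when \emph{both} points lie in $\mathcal B$ and satisfy (\ref{cone}),
\begin{equation}\label{grow}
\Delta\varphi(\tau)\ge2\min\{|\Delta\varphi(0)|,\delta\}\,\one.
\end{equation}
For $|\Delta\varphi(0)|>\delta$, this follows by inserting the point on the segment between them, in the coordinates $(\varphi,Q)$, at $\varphi$-distance $\delta$ from the first. Each of the two resulting pairs satisfies (\ref{cone}) and has one point in $\mathcal B$. We add their estimates.

Call a subset of $\mathcal B$ a \emph{chain} if any two of its points, suitably ordered, satisfy $\Delta\varphi\ge0$ and $|\Delta Q|\le\kappa|\Delta\varphi|$. Its \emph{width} is the supremum of $|\Delta\varphi|$. Fix an integer $k\ge1$, and let $F$ be the flow map at time $k\tau$.

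Take two points in a chain of width at most $\delta$, and put $d=|\Delta\varphi(0)|$. If $\varepsilon$ is small enough, depending on $k$, then (\ref{diff}) gives $|\Delta Q(t)|\le2\kappa d$ on $[0,k\tau]$. We can thus apply (\ref{grow}) $k$ times, since after each application $|\Delta\varphi|\ge2d$. The result is
\begin{equation}\label{kstep}
\begin{split}
&\Delta\varphi(k\tau)\ge\min\{2^kd,2\delta\}\,\one,\\
&|\Delta Q(k\tau)|\le2\kappa d\le\kappa|\Delta\varphi(k\tau)|.
\end{split}
\end{equation}
So the image of the chain under $F$ is again a chain.

Since $|\dot\varphi|\le2R$ on $\mathcal B$, the image has width at most $\delta+4Rk\tau$. On a chain,
\[
|\Delta\varphi|\le\Bigl|\sum_i\Delta\varphi_i\Bigr|\le n|\Delta\varphi|.
\]
Cutting according to the value of $\sum_i\varphi_i$ therefore divides the image into at most $K_1k$ chains of width at most $\delta$. The constant $K_1$ is independent of $k$ and $\varepsilon$. By (\ref{kstep}), $F^{-1}$ contracts $\varphi$-distances on each piece by the factor $2^{-k}$.

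Choose $k$ with $K_1k<2^k$, and then choose $\varepsilon_0$ to meet the preceding smallness requirements. By induction on $l$, every chain of width at most $\delta$ is a union of at most $(K_1k)^l$ sets of width at most $2^{-kl}\delta$. The sum of these widths tends to zero.

The intersection of $\mathcal B$ with a segment $\{(\varphi+s\one,Q):0\le s\le\delta\}$ is such a chain. It therefore has one-dimensional measure zero. Fubini's theorem shows that $\mathcal B$ has measure zero, which proves Theorem~\ref{th:tol}. \qed

\section{Applications}
\label{sect:app}

\subsection{Some Common State Laws}

Many models have the form $\dot w=W(w)h(v)$, with a positive window $W$ on an open interval. If $\int dw/W$ diverges at both ends, a change of coordinate gives $\dot x=h(v)$ on $\R$. Theorem~\ref{th:rigid} then provides an admissible network with a stable limit cycle for each of the following:
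\begin{itemize}
\item exponential drift, $h(v)=V_*\sinh(v/V_*)$ \cite{SW09}, for every $V_*>0$;
\item the power law $h(v)=v^3$;
\item threshold laws of VTEAM type \cite{VTEAM},
\[
h(v)=k_+\max\{v-\sigma_+,0\}^{\alpha}-k_-\max\{\sigma_--v,0\}^{\alpha},
\]
with $k_\pm>0$, $\sigma_-<0<\sigma_+$ and $\alpha>1$.
\end{itemize}
For the power law, the waveform (\ref{two}) with $\rho=1$ is determined by
\[
b^3+\tfrac32b(1+\zeta^2)+\tfrac34\zeta=0.
\]
Its mean is $b=-\zeta/2+o(\zeta)$, although it causes no drift.

In the other direction, fix an admissible network and a bound on its initial voltages. By Remark~\ref{rem:local}, almost every such solution converges under exponential drift once $V_*$ is large enough. Theorem~\ref{th:tol} also applies, for all initial voltages, to the law $h(v)=v+\varepsilon|v|$ with small $\varepsilon$, which has unequal set and reset rates.

\subsection{A Two-Neuron MNN with Forgetting}
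\label{sect:leak}

To prove Proposition~\ref{prop:leak}, consider the network with essential system
\[
\dot v_1=-v_1+\tfrac34v_2,\qquad
\dot v_2=-v_2+\tfrac43G(w)v_1,\qquad
\dot w=v_1-\varepsilon w,
\]
where
\[
G(w)=\frac12+\frac1{1+w^{20}}.
\]
It is admissible, since $1>3/4$ and $1>2/3$.

The EPs of the essential system are the origin and the two points with $w=\pm1$, $v_1=\varepsilon w$, $v_2=4v_1/3$. At the origin the eigenvalues are $-\varepsilon$ and $-1\pm\sqrt{3/2}$. At the other two EPs we have $G'(w)v_1=-5\varepsilon$, and the characteristic polynomial is
\[
s^3+(2+\varepsilon)s^2+2\varepsilon s+5\varepsilon.
\]
For $0<\varepsilon<1/2$ we have $2\varepsilon(2+\varepsilon)<5\varepsilon$. By the Routh criterion, there are two roots in the open right half-plane and none on the imaginary axis. All three EPs are thus hyperbolic and unstable. The union of their stable manifolds has measure zero. \qed

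The perturbation $r=-\varepsilon w$ has an arbitrarily small Lipschitz constant. The only condition in (\ref{pert}) that it violates is nonvolatility.

\section{Discussion}

\begin{remark}
The closest result is \cite{source}, which is the ideal case of Theorem~\ref{th:rigid}. Convergence has also been proved for particular networks with VTEAM, rectifying and other extended memristors, by Lyapunov methods under additional conditions \cite{real1,real2,real3}. The relation between first integrals and loss of ideality is studied in \cite{ITDF24}. We know of no earlier characterization of the state laws for which the theorem of \cite{source} holds.
\end{remark}

\begin{remark}
Generic convergence is known to persist under certain regular and singular perturbations of strongly monotone systems \cite{WS08,WY22}. The ideal MNN is monotone only on its individual invariant manifolds. Under (\ref{pert}), a solution can cross these manifolds, and we assume neither a bound on this drift nor hyperbolicity of the EPs. Theorem~\ref{th:tol} therefore needs a separate argument. Oscillations caused by slow feedback around a monotone system, a phenomenon related to Proposition~\ref{prop:leak}, were studied by Gedeon and Sontag \cite{GS07}.
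\end{remark}

\begin{remark}
Several ingredients of Sect.~\ref{sect:rigid} have precedents. The condition of zero mean drift underlies the analysis of externally driven memristors by Pershin and Slipko \cite{PS18}. Comparing the return of a device state with the return of an integrated signal is the basis of the ideality test of Pershin and Di Ventra \cite{PD18}. The amplitude equation is an instance of harmonic balance and averaging. Adding a common mode to make all interactions have one sign recalls Smale's construction \cite{Smale}, and its regulation by paired cells is the common-mode feedback of differential amplifiers. Here the memristors supply this feedback and also stabilize the oscillation that drives them.
\end{remark}

\begin{remark}
Theorem~\ref{th:rigid} prescribes the state law but leaves the memductances, capacitances and network size free, as \cite{source} does. It gives no bound on that size and does not treat a prescribed memductance curve. Theorem~\ref{th:tol} does not cover thresholds, since even a narrow dead zone is not a small Lipschitz perturbation of the ideal law. Taken together, the theorems show that $\varepsilon_0$ must depend on the network.
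\end{remark}

\section{Conclusion}

Among the first-order laws in Assumption~\ref{assu:g}, with both polarities allowed, only the ideal ones make every admissible MNN almost convergent. Nevertheless, each fixed admissible network tolerates all sufficiently small nonvolatile Lipschitz deviations from ideality. Arbitrarily weak volatility can destroy convergence already with two neurons. It remains to find useful lower bounds for the tolerance, and to determine which fixed networks converge with threshold devices.

\section*{Appendix A}

We use two standard persistence principles, averaging \cite{Hale} and singular perturbation of cycles \cite{FL55}. We include proofs in the $C^1$ form needed above.

\begin{lemma}\label{lem:avg}
Consider the map
\[
(a,q)\mapsto\bigl(a+\delta B(a,q,\delta),\ \Psi(a,q,\delta)\bigr),
\]
where $B$, $\Psi$ and their first derivatives in $(a,q)$ are continuous up to $\delta=0$. Suppose that $\Psi(a,\cdot,0)$ has a $C^1$ family of fixed points $q(a)$, at which $\Psi_q$ has spectral radius less than one. Suppose also that $a\mapsto B(a,q(a),0)$ vanishes at $a^*$ and has a Hurwitz Jacobian there. For small $\delta>0$, the map has a fixed point near $(a^*,q(a^*))$ whose multipliers all lie in the open unit disc.
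\end{lemma}

\begin{proof}
The Hurwitz matrix in the statement is $\bar B=B_a+B_q(\mathrm{Id}-\Psi_q)^{-1}\Psi_a$. It is the Schur complement for the equations $B=0$, $\Psi=q$. The implicit function theorem therefore gives the fixed point.

Suppose that, along a sequence $\delta\to0$, there is a multiplier $\lambda$ with $|\lambda|\ge1$. Then $(\lambda-1)/\delta$ is an eigenvalue of the uniformly bounded matrix $B_a+B_q(\lambda\,\mathrm{Id}-\Psi_q)^{-1}\Psi_a$. Hence $\lambda\to1$, and this matrix tends to $\bar B$. Thus $(\lambda-1)/\delta$ is bounded and its real part is eventually below a negative constant. This gives $|\lambda|<1$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:fast}
Let $F_1,F_2$ be $C^1$, and suppose that $\dot a=F_1(a,0)$ has an exponentially stable limit cycle. For small $\mu>0$, the system
\[
\dot a=F_1(a,\eta),\qquad\dot\eta=-\eta/\mu+F_2(a,\eta)
\]
has an exponentially stable limit cycle, which tends to the given one, with $\eta=0$, as $\mu\to0$.
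\end{lemma}

\begin{proof}
On a fixed time interval and near the cycle, variation of constants gives $|\eta(t)|\le e^{-t/\mu}|\eta(0)|+O(\mu)$. By Gronwall's inequality, $a(t)$ converges uniformly to the corresponding reduced solution. The return map to a transversal section, defined in terms of $a$, thus converges uniformly to the reduced return map with $\eta$-component zero.

That limiting map sends arbitrarily small closed balls, in an adapted norm, into their interiors. Brouwer's theorem gives periodic orbits converging to the given cycle. The same estimates for the variational equation show that their monodromy matrices converge to $\operatorname{diag}(\Phi,0)$, where $\Phi$ is the reduced monodromy matrix. This limit has a simple eigenvalue $1$ and all other eigenvalues in the open unit disc. The nontrivial multipliers of the perturbed orbits therefore lie in that disc.
\end{proof}

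\end{document}
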